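\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, urlcolor=blue, linktocpage=true}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sgn}{sgn}

\title[On the training of networks with fixed weights]{On the training of single hidden layer feedforward neural networks with fixed weights by gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov showed that a network with two hidden neurons, the fixed weight $1$ and a suitable sigmoidal activation function approximates every continuous function on a segment. They compute its four parameters from a description of the target. We ask whether gradient descent can find such parameters, and prove that it can. For each constant step size $0 < \eta < 2$ we construct a smooth, almost monotone sigmoidal function and a sequence of boxes in the parameter space. When gradient descent for the mean square error starts at a random point of the $n$-th box, the networks converge uniformly to the target with a probability that tends to $1$ as $n \to \infty$. This holds for every H\"older function with exponent greater than $1/2$, and for almost every continuous function with respect to any prescribed probability measure. We also show that one neuron is not enough, whatever the activation function.
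\end{abstract}

\maketitle
\tableofcontents

\section{Introduction} \label{sec:introduction}

Single hidden layer feedforward neural networks (SLFNs) with a continuous nonpolynomial activation function approximate all continuous functions on compact sets \cite{LLPS93}. For the usual activation functions, higher accuracy requires more neurons. Maiorov and Pinkus \cite{MP99} discovered that a specially designed activation function makes a network of fixed size sufficient, if two hidden layers are allowed.

For functions of one variable, it is enough to use the SLFN
\begin{equation} \label{eq:network}
  \Net_p(x) = c_1 \sigma(x - \theta_1) + c_2 \sigma(x - \theta_2), \qquad p = (c_1, c_2, \theta_1, \theta_2) \in \R^4,
\end{equation}
in which both weights equal $1$. We call $\sigma$ \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and \emph{$\lambda$-increasing} if it differs from a nondecreasing function by at most $\lambda$.

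\begin{theorem}[Guliyev and Ismailov \cite{GI18}] \label{thm:GI}
For each segment $[a, b]$ and each $\lambda > 0$ there is a $\lambda$-increasing sigmoidal function $\sigma \in C^\infty(\R)$ for which the networks \eqref{eq:network} are dense in $C[a, b]$.
\end{theorem}

Later work on networks of fixed size produced elementary activation functions \cite{Y21, ZSY22}, bounds for the size of the parameters \cite{FLWW26, LSYZ26}, and the least number of neurons for functions of several variables \cite{CWW26}. These results concern the existence or the direct computation of good parameters. In \cite{GI18}, for instance, one approximates the target by a polynomial and reads $\theta_1$ from the position of that polynomial in a list.

Yet the reason given in \cite{GI18} for fixing the weights is to make training cheaper. It is therefore natural to ask whether the network \eqref{eq:network} can be trained at all. By training we mean plain gradient descent in all four parameters, with a constant step size $\eta$:
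\begin{equation} \label{eq:GD}
  p_{k+1} = p_k - \eta \nabla L_f(p_k), \qquad L_f(p) := \frac{1}{2(b - a)} \int_a^b \bigl( \Net_p(x) - f(x) \bigr)^2 \, dx.
\end{equation}
We say that the network \emph{learns} $f$ from a given initial point if $\Net_{p_k} \to f$ uniformly on $[a, b]$.

The closest result known to us is due to Yarotsky. He pointed out that theorems of the Maiorov--Pinkus type say nothing about training, and studied the problem for abstract models.

\begin{theorem}[Yarotsky {\cite[Theorem 5]{Y24}}] \label{thm:Y}
Let $\mu$ be a Borel probability measure on a finite-dimensional Euclidean space $H$, and let $\varepsilon > 0$. There is a $C^\infty$ map $\Phi \colon \R^2 \to H$ such that, for all $f$ outside a set of measure less than $\varepsilon$, the loss $\frac12 |\Phi(w) - f|^2$ tends to zero along its gradient flow started at $w = 0$.
\end{theorem}

Here the targets form a finite-dimensional space, and $\Phi$ is a freely designed surface rather than a network. In another direction, Abbe and Sandon \cite{AS20} and Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS21} showed that gradient methods on suitably built networks can simulate general learning algorithms. Their networks grow with the complexity of the algorithm being simulated.

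The network \eqref{eq:network} leaves much less freedom, since only one univariate function can be designed. A change of threshold translates a neuron, so a good approximation is spoiled as soon as the thresholds slide. We shall make the descent jump from one good approximation to the next, over distances that grow while the error tends to zero.

In this paper, we construct a smooth $\lambda$-increasing sigmoidal function for which this happens. With one and the same $\sigma$, the network \eqref{eq:network} learns every H\"older function with exponent greater than $1/2$, with probability arbitrarily close to $1$ over a random initial point. It also learns almost every continuous function with respect to any measure given in advance (Theorem~\ref{thm:2}). Thus the parameters in Theorem~\ref{thm:GI} can be obtained by training. In comparison with Theorem~\ref{thm:Y}, the space of targets is infinite-dimensional, the model is an SLFN, and the steps are discrete. We end by proving that two is the least number of neurons for which such a result holds (Theorem~\ref{thm:one}).

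\section{Construction of a sigmoidal function} \label{sec:construction}

Fix $[a, b]$, $0 < \eta < 2$ and $\lambda > 0$. We first pass to the unit segment. Put $d := b - a$, $\nu := \eta / d^2$ and $t_i := (a - \theta_i) / d$, and replace $\sigma(x)$ by $\sigma(dx)$ and $f(x)$ by $f(a + dx)$. Let $\ip{\cdot}{\cdot}$ be the inner product of $L^2[0, 1]$ and $\|\cdot\|$ the uniform norm on $[0, 1]$. Write $\bar f := \ip{f}{1}$ and $f^\circ := f - \bar f$. With
\[
  \sigma_i(x) := \sigma(x + t_i), \qquad \Net := c_1 \sigma_1 + c_2 \sigma_2, \qquad r := \Net - f,
\]
one step of \eqref{eq:GD} becomes the map $G_f^\sigma$ that sends $p = (c, t) = (c_1, c_2, t_1, t_2)$ to
\begin{equation} \label{eq:step}
  c_i^+ = c_i - \eta \ip{r}{\sigma_i}, \qquad t_i^+ = t_i - \nu c_i \ip{r}{\sigma_i'}, \qquad i = 1, 2.
\end{equation}

Call a compact set $K \subset C[0, 1]$ \emph{admissible} if its nonconstant elements form a nonempty compact set $K'$, and there is a sequence of frequencies $\omega \to \infty$ along which
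\begin{equation} \label{eq:admissible}
  \sup_{f \in K} \sqrt{\omega} \left| \int_0^1 f(x) e^{mx + \mathrm{i} l \omega x} \, dx \right| \to 0 \quad \text{for all integers } m \ge 0, \ l \ge 1.
\end{equation}
We construct $\sigma$ from a given sequence $K_1, K_2, \ldots$ of admissible sets. All steps except the fifth are carried out separately for each $K = K_n$, and $n$ is usually omitted from the notation. Fix $M \ge 1$ such that $\|f\| \le M$ on $K$.

The plan is as follows. The descent will visit a new pair of intervals, called a station, at every step. The second neuron displays the current approximation. The first supplies a constant and occasionally measures a Fourier coefficient of $f$. The results are remembered through the choice of the next station. Jumps between stations are caused by a resonance between small rapid oscillations of the two neurons. This resonance cannot change $t_1 + t_2$, and its strength is proportional to $c_1 c_2$. We must therefore also steer $t_1 + t_2$ and $|c|^2$, which we do by slightly distorting the approximation.

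\medskip
1. We begin with the distorted approximations. For $y \in C^1[0, 1]$ put
\[
  A(f, y) := 2 \eta \ip{f^\circ - y}{\bar f + y} + \eta^2 \bar y^2, \qquad B(f, y) := \nu \ip{f^\circ - y}{y'}.
\]
These will be the approximate increments of $|c|^2$ and $t_1 + t_2$ when $\Net$ is close to $\bar f + y$. If $\bar y = 0$, then $A(f, y) = 2 \eta \ip{f^\circ - y}{y}$ depends on $f$ only through $f^\circ$.

Let $f$ be continuous and nonconstant, $e_1, e_2 \in \{-1, 1\}$ and $\varepsilon > 0$. We claim that there is a real analytic function $g$ on $\R$ with
\[
  \bar g = 0, \qquad \|g - f^\circ\| < \varepsilon, \qquad e_1 A(f, g) > 0, \qquad 0 < e_2 B(f, g) < 1.
\]
We may assume $f = f^\circ$. Write $f = f_0 + s (x - \frac12)$, where $s := f(1) - f(0)$. Then $f_0$ has mean zero and extends to a continuous $1$-periodic function. Let $P_N$ be its Fej\'er means and $g_N := P_N + s (x - \frac12)$. We have $g_N \to f$ uniformly. Since the Fej\'er kernel is even, $\ip{f_0}{P_N'} = 0$, and hence
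\[
  \ip{f}{g_N'} = s P_N(0) \to \tfrac12 \bigl( f(1)^2 - f(0)^2 \bigr).
\]
Let $w_N := x^N$ if $e_2 = -1$ and $w_N := (1 - x)^N$ if $e_2 = 1$. Then $\ip{f}{w_N'}$ tends to $f(1)$ or to $-f(0)$, respectively. Take $g := (1 - e_1 \tau) g_N + \gamma w_N^\circ$ with $\tau, \gamma \in (0, 1)$. Using $\ip{g}{g'} = \frac12 (g(1)^2 - g(0)^2)$, we obtain
\[
  \lim_{N \to \infty} A(f, g) = 2 \eta e_1 \tau (1 - e_1 \tau) \ip{f}{f}, \qquad \lim_{N \to \infty} B(f, g) = \tfrac12 e_2 \nu \gamma^2 + O(\tau).
\]
The claim follows by taking first $\gamma$ small, then $\tau$ small, and then $N$ large.

These conditions are open in $f$, and $K'$ is compact. Hence for each $m \ge 1$ there are a number $\kappa_m \in (0, \frac12)$ and a finite set $\mathcal{G}_m$ of real analytic functions of mean zero with the following property. For all $f \in K'$ and all signs $e_1, e_2$, some $g \in \mathcal{G}_m$ satisfies
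\begin{equation} \label{eq:shape}
  \|g - f^\circ\| < 1/m, \qquad e_1 A(f, g) > 2 \kappa_m, \qquad 2 \kappa_m < e_2 B(f, g) < 1.
\end{equation}

\medskip
2. Next we describe the measurements. Let $l_1, l_2, \ldots$ be a sequence of positive integers in which each of them occurs infinitely often, and put $\psi_s(x) := \sin(\pi l_s x) / (\pi l_s)$. Note that $\ip{1}{\psi_s'} = 0$. We say that $q = (q_1, \ldots, q_j) \in \mathbb{Z}^j$ \emph{fits} $f$ if
\[
  |q_s - s \ip{f}{\psi_s'}| \le 1, \qquad s = 1, \ldots, j.
\]
A \emph{record} is a vector $q$, possibly empty, that fits some element of $K$. We choose one such element and call it $f_q$. There are finitely many records of each length.

Let $\rho_j$ be the supremum of $\|f^\circ - \tilde f^\circ\|$ over all $f, \tilde f \in K$ fitted by a common record of length $j$. This sequence is nonincreasing. It tends to zero, because $K$ is compact and the numbers $\ip{f}{\cos \pi l x}$, $l \ge 1$, determine $f^\circ$. Set
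\[
  \beta := \frac{1 - |1 - \eta|}{3}, \qquad C_1 := 3 + 12 M \nu, \qquad C_2 := \frac{16 M C_1}{\beta},
\]
and
\[
  \delta_0 := 4M, \qquad \delta_{j+1} := \max \{ (1 - \beta) \delta_j, \sqrt{\rho_{j+1}} \}, \qquad h_j := \beta \min \{ 1, \delta_j \}.
\]
Then $0 < \beta \le \frac13$, the sequence $\delta_j$ is nonincreasing and tends to zero, and $\rho_j \le \delta_j^2$.

\medskip
3. We now specify what a station remembers. Say that $j$ \emph{accepts} $m$ if $C_1 \delta_j \le \frac12$ and the inequalities
\begin{equation} \label{eq:accept}
\begin{aligned}
  \|y - g\| &\le 1/m, & \qquad |A(f, y) - A(\tilde f, g)| &\le \kappa_m, \\
  |B(f, y) - B(\tilde f, y)| &\le \delta_j, & |B(f, y) - B(\tilde f, g)| &\le \kappa_m
\end{aligned}
\end{equation}
hold for all $g \in \mathcal{G}_m$, all $f, \tilde f \in K$ with $\|f^\circ - \tilde f^\circ\| \le \rho_j$, and all $y(x) = z + g(x + v)$ with $|v| \le C_1 \delta_j$ and $|z| \le C_2 \delta_j$. Each $m$ is accepted by all large $j$. This follows from continuity and the bound $|B(f, y) - B(\tilde f, y)| \le \nu \delta_j^2 \|y'\|$.

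Choose $j_* \ge 1$ so that all $j \ge j_*$ accept $1$ and $\rho_{j_*} < \min_{K'} \|f^\circ\|$. For $j \ge j_*$ let $m(j)$ be the largest $m \le j$ accepted by $j$. Then $m(j) \to \infty$. Moreover, if a record $q$ of length at least $j_*$ fits $f \in K$, then $f$ is constant if and only if $f_q$ is.

A \emph{label of level $j$} is a quadruple $\ell = (q, e, \hat z, \hat S)$, where $q$ is a record of length $j$, $e = \pm 1$, and
\[
  \hat z, \hat S \in h_j \mathbb{Z}, \qquad |\hat z| \le (C_2 + 1) \delta_j, \qquad |\hat S| \le 4.
\]
The label is \emph{terminal} if $j \ge j_*$ and $f_q$ is constant. To each label we attach a \emph{shape} $g$. If $j < j_*$ or the label is terminal, then $g := 0$. Otherwise $g$ is an element of $\mathcal{G}_{m(j)}$ that satisfies \eqref{eq:shape} for $f_q$, with $e_1 = e$ and $e_2 = -\sgn \hat S$. Here and below $\sgn 0 := 1$.

\medskip
4. The iterates will be numbered from a large integer $k_0 = k_0(n) \ge \exp n$. We assign a level $j(k)$ to each time $k \ge k_0$. Let $j(k_0) := 0$ and $j(k_0 + 1 + s) := s$ for $0 \le s \le j_*$. Afterwards let $j(k)$ tend to infinity with increments $0$ or $1$, so slowly that for all $j \le j(k) + 2$ the following quantities, whenever defined, are at most $\log k$: the numbers $j$, $1 / h_j$ and $1 / \kappa_{m(j)}$, the number of labels of level $j$, and the $C^2[-1, 2]$-norms of $\psi_j$ and of the shapes of level $j$. This is possible if $k_0$ is large.

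We call $k$ a \emph{measuring time} if $j(k + 2) > j(k + 1)$. We put $\psi := \psi_{j(k+2)}$ at such a time and $\psi := 0$ at all other times. Finally, let
\[
  \xi = \xi_k := k^{-1/9}.
\]
The symbols $O(X)$ and $\Ot(X)$, when used for quantities depending on $k$, denote bounds $CX$ and $C (\log k)^C X$ with $C$ independent of $k$, $k_0$, $f \in K$ and the iterates. For large $k_0$, a quantity $\Ot(\sqrt{\xi})$ is smaller than any fixed negative power of $\log k$ for all $k \ge k_0$. We use finitely many comparisons of this kind, and take $k_0$ large enough for all of them. We also require that $\eta (1 + \xi^2) < 2$ and $\xi^4 \log k + \xi^5 \le \lambda$ for $k \ge k_0$.

\medskip
5. A \emph{station} is a triple $(k, n, \ell)$, where $k \ge k_0(n)$ and $\ell$ is a label of level $j(k)$ for $K_n$. At most $\log^2 k$ stations have a given time $k$. List all stations in order of nondecreasing time, and assign to the $s$-th one, $s \ge 1$, the points
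\[
  T_1 := 20 s + \hat S, \qquad T_2 := -20 s.
\]
All the intervals $[T_i - 2, T_i + 3]$ are pairwise disjoint, and $T_1 + T_2 = \hat S$.

Let $\sigma_0$ be a nondecreasing $C^\infty$ function that equals $1$ on $[0, +\infty)$ and equals $\xi_k$ on $[T_2 - 2, T_2 + 3]$ for each station of time $k$. This function is sigmoidal. Using a smooth cutoff with values in $[0, 1]$, we change it inside the two intervals of each nonterminal station, so that the new function $\sigma_*$ satisfies
\begin{equation} \label{eq:sigma_star}
  \sigma_*(T_1 + x) = 1 + \xi^4 \psi(x), \qquad \sigma_*(T_2 + x) = \xi - \xi^4 g(x)
\end{equation}
for $x$ in a neighborhood of $[-1, 2]$. Here $\xi$ and $\psi$ belong to the time of the station, and $g$ is the shape of its label. The intervals of terminal stations are never changed.

\medskip
6. In this step we prescribe the jumps. Consider a nonterminal station with time $k$ and label $(q, e, \hat z, \hat S)$. Put $j := j(k)$, $j^+ := j(k + 1)$ and
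\[
  I := [T_1 - 1, T_1 + 1] \times [T_2 - 1, T_2 + 1].
\]
For $t \in I$ write
\[
  u := t_1 - T_1, \qquad v := t_2 - T_2, \qquad S := t_1 + t_2, \qquad \hat y(x) := \hat z + g(x + v).
\]
If $j^+ = j$, let $q^+ := q$. Otherwise obtain $q^+$ by appending to $q$ the integer nearest to $j^+ u / (\nu \xi_{k-1})$. Let $[\,\cdot\,]$ denote rounding to the nearest point of $h_{j^+} \mathbb{Z}$, all ties being broken upwards, and set
\[
  e^+ := -\sgn u, \qquad \hat z^+ := \bigl[ \hat z - \eta \ip{\hat y}{1} \bigr], \qquad \hat S^+ := \bigl[ S + B(f_q, \hat y) \bigr].
\]
If $\ell^+ := (q^+, e^+, \hat z^+, \hat S^+)$ is a label of level $j^+$, let $T_1^+$, $T_2^+$ be the points of the station $(k + 1, n, \ell^+)$, and put
\begin{equation} \label{eq:F}
  F(t) := -\xi^7 \bigl( T_1^+ - t_1 + \nu \xi \ip{\hat y}{\psi'} \bigr).
\end{equation}
Otherwise put $F(t) := 0$. Then $F$ is a Borel function on $I$, and it does not depend on the target $f$.

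\medskip
7. The next lemma shows that such jumps can be produced by a uniformly small change of the activation function.

\begin{lemma} \label{lem:jump}
Let $K$ be admissible, let $I$ be the square of a station, and let $F \colon I \to \R$ be any Borel function. For all $\sigma \in C^\infty(\R)$ and $R, \varepsilon > 0$ there are a function $\phi \in C^\infty(\R)$ and a Borel set $X \subset I$ of area less than $\varepsilon$ such that:
\begin{enumerate}
  \item $\phi$ is supported in the two intervals $[T_i - 2, T_i + 3]$ and is real analytic in a neighborhood of each $[T_i - 1, T_i + 2]$;
  \item $|\phi| < \varepsilon$, and $|\ip{f}{\phi'(\cdot + t_i)}| < \varepsilon$ for $f \in K$, $t \in I$ and $i = 1, 2$;
  \item for $f \in K$, $|c| \le R$ and $t \in I \setminus X$,
  \[
    \bigl| G_f^{\sigma + \phi}(c, t) - G_f^\sigma(c, t) - c_1 c_2 F(t) \, (0, 0, 1, -1) \bigr| < \varepsilon.
  \]
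\end{enumerate}
\end{lemma}

\begin{proof}
Consider the class of all $F$ for which the assertion holds for every $\sigma$, $R$ and $\varepsilon$. It is closed under addition, as one sees by making two perturbations in succession. It is also closed under convergence in measure. By the Stone--Weierstrass theorem, it therefore suffices to treat a constant multiple $F$ of $e^{m_1 t_1 + m_2 t_2}$, where $m_1, m_2 \ge 0$ are integers.

Choose smooth functions $a_i$ that are supported in $[T_i - 2, T_i + 3]$ and are constant multiples of $e^{m_i x}$ near $[T_i - 1, T_i + 2]$. The constants can be chosen so that
\[
  -\nu \int_0^1 a_1(x + t_1) a_2(x + t_2) \, dx = F(t), \qquad t \in I.
\]
Let $1 - W$ be the $2\pi$-periodic Fej\'er kernel of degree $N$, normalized to have mean $1$. Fix $N$ so large that $R^2 |W - 1| \max |F| < \varepsilon / 2$ except on a fraction less than $\varepsilon / 10$ of the period. Since $W$ has mean zero, $W = P'$ for a trigonometric polynomial $P$. With $V(x) := 2 \sum_{l=1}^N \cos l x$ we have
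\begin{equation} \label{eq:resonance}
  \frac{1}{2\pi} \int_0^{2\pi} P'(x + s) V(x) \, dx = W(s).
\end{equation}
Define
\[
  \phi(x) := \omega^{-1/2} \bigl( a_1(x) P(\omega x) + a_2(x) V(\omega x) \bigr),
\]
and let $\omega \to \infty$ along the sequence in \eqref{eq:admissible}. The estimates below are uniform in $f \in K$, $|c| \le R$ and $t \in I$.

Property (1) is clear. Up to $O(\omega^{-1/2})$, the function $\phi'(x + t_i)$ on $[0, 1]$ is a combination of the functions $\sqrt{\omega} \, e^{m_i x \pm \mathrm{i} l \omega x}$, $1 \le l \le N$, with bounded coefficients. Hence $\ip{f}{\phi'(\cdot + t_i)} \to 0$ by \eqref{eq:admissible}, which gives (2).

Put $\Phi_i(x) := c_i \phi(x + t_i)$. Adding $\phi$ to $\sigma$ changes $c^+$ by $O(\omega^{-1/2})$. It changes $t_1^+$ by $-\nu$ times
\[
  \ip{\Phi_1 + \Phi_2}{c_1 \sigma_1'} + \ip{\Net + \Phi_1}{\Phi_1'} - \ip{f}{\Phi_1'} + \ip{\Phi_2}{\Phi_1'}.
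\]
The first term is $O(\omega^{-1/2})$, and so is the second after integration by parts. The third tends to zero, as we have just seen. In the fourth, the product $P'(\omega x + \omega t_1) V(\omega x + \omega t_2)$ is a trigonometric polynomial in $\omega x$ whose constant term is given by \eqref{eq:resonance}. Its other terms contribute $O(1 / \omega)$ to the integral. Thus $t_1^+$ changes by
\[
  c_1 c_2 F(t) \, W(\omega (t_1 - t_2)) + o(1).
\]
Since $\ip{\Phi_1}{\Phi_2'} = -\ip{\Phi_2}{\Phi_1'} + O(1 / \omega)$, the change of $t_2^+$ is the opposite, up to $o(1)$. Let $X$ consist of those $t \in I$ for which $\omega (t_1 - t_2)$ lies in the exceptional part of the period. For large $\omega$ its area is less than $\varepsilon$, and (3) holds.
\end{proof}

8. At each nonterminal station we apply Lemma~\ref{lem:jump} to $\sigma_*$ and the function $F$ of Step 6, with $R = 2 \xi_k^{-4}$ and a number $\varepsilon = \varepsilon_k \le \xi_k^5$ chosen below. We define $\sigma$ as the sum of $\sigma_*$ and all the resulting functions $\phi$, and write $G_f := G_f^\sigma$.

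Call $\{|c| \le R\} \times I$ the \emph{cell} of the station. On a cell, $G_f$ is affected only by the function $\phi$ of that station. For fixed $n$, let $Q_k$ be the union of the cells of the nonterminal stations of time $k$, and let $Y_k$ be the union of their exceptional parts $\{|c| \le R\} \times X$. We write $|Y|$ for the Lebesgue measure of a Borel set $Y \subset \R^4$. Let us show that, whatever $\varepsilon_k \le \xi_k^5$ has been chosen,
\begin{equation} \label{eq:nonsingular}
  \sup_{f \in K} \bigl| Q_k \cap G_f^{-1}(Y) \bigr| \to 0 \quad \text{as } |Y| \to 0.
\end{equation}

The map $G_f$ is real analytic on each cell. Let $\Gamma$ be the Gram matrix of $\sigma_1$, $\sigma_2$, and let $\Lambda$ be the diagonal matrix with entries $\ip{f}{\sigma_i'}$. By \eqref{eq:sigma_star} and Lemma~\ref{lem:jump}(2), we have $\sigma_1 = 1 + \Ot(\xi^4)$, $\sigma_2 = \xi + \Ot(\xi^4)$ and $\Lambda = \Ot(\xi^4)$. By \eqref{eq:step}, the Jacobian of $G_f$ at $c = 0$ is
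\[
  \det \begin{pmatrix} \mathrm{Id} - \eta \Gamma & \eta \Lambda \\ \nu \Lambda & \mathrm{Id} \end{pmatrix} = 1 - \eta (1 + \xi^2) + \Ot(\xi^4).
\]
This is nonzero, even for $\eta = 1$, because $k_0$ is large. By analyticity, the Jacobian is nonzero almost everywhere on $Q_k$.

Now let $f_s \to f$ in $K$ and $|Z_s| \to 0$. Up to a set of arbitrarily small measure, $Q_k$ is covered by finitely many balls contained in it, on each of which $|G_f(p) - G_f(p')| \ge 2 \tau |p - p'|$ for some $\tau > 0$. Since $G_{f_s} \to G_f$ in $C^1(Q_k)$, the maps $G_{f_s}$ eventually satisfy this inequality with $\tau$ in place of $2\tau$. The part of $G_{f_s}^{-1}(Z_s)$ in each ball then has measure at most $\tau^{-4} |Z_s|$. As $K$ is compact, \eqref{eq:nonsingular} follows.

Let $U = U_n$ be the cube with center $(\xi^{-3}, -\xi^{-4}, T_1, T_2)$ and side $\xi^5$. Here $\xi = \xi_{k_0}$, and $T_1$, $T_2$ belong to the station with time $k_0$ and label $(\varnothing, 1, 0, 0)$. For $p_{k_0} \in U$ put $p_{k+1} := G_f(p_k)$. We choose $\varepsilon_{k_0}, \varepsilon_{k_0 + 1}, \ldots$, together with the corresponding functions $\phi$, one after another, so that
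\begin{equation} \label{eq:failure}
  \bigl| \{ p_{k_0} \in U \colon p_s \in Q_s \text{ for } k_0 \le s < k, \ p_k \in Y_k \} \bigr| \le 2^{-k} |U| \quad \text{for all } f \in K.
\end{equation}
This is possible. Indeed, $G_f$ is already fixed on $Q_s$ for $s < k$, property \eqref{eq:nonsingular} applies to each of these finitely many steps, and $|Y_k| \le 4 \pi \xi_k^{-8} \varepsilon_k \log k$. The construction of $\sigma$ is complete.

\section{Properties of the constructed sigmoidal function} \label{sec:properties}

The changes made to $\sigma_0$ have locally finite supports. On the intervals of a station of time $k$ they amount to at most $\xi_k^4 \log k + \xi_k^5$. Consequently:
\begin{enumerate}
  \item $\sigma \in C^\infty(\R)$;
  \item $\sigma$ is sigmoidal;
  \item $\sigma$ is $\lambda$-increasing.
\end{enumerate}

It remains to check that the descent follows the stations. Fix $K = K_n$, $f \in K$ and $p_{k_0} \in U$. For the iterate $p_k = (c, t)$ put
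\[
  z := c_1 + \xi c_2 - \bar f, \qquad D = D_k := |c|^2 - \xi^{-8} - \xi^{-6}.
\]
We call $p_k$ \emph{regular} if there is a station $(k, n, \ell)$, necessarily unique, whose record $q$ fits $f$ and for which, in the notation of Step 6,
\begin{equation} \label{eq:regular}
\begin{gathered}
  |u| \le \sqrt{\xi}, \qquad |v| \le \min \{ C_1 \delta_j, \tfrac12 \}, \qquad |S| \le 3, \\
  |z| \le C_2 \delta_j, \qquad |z - \hat z| \le \delta_j, \qquad c_2 < 0, \qquad |D| \le \xi^{-6}.
\end{gathered}
\end{equation}
A regular iterate with a nonterminal station lies in $Q_k$. The initial point is regular, since there $z = -\bar f + O(\xi^5)$ and $D = O(\xi)$.

\begin{lemma} \label{lem:regular}
Suppose that, for $k_0 \le s \le k$, the iterate $p_s$ is regular, has a nonterminal station and does not lie in $Y_s$. Then $p_{k+1}$ is regular, and its label is the quadruple $\ell^+$ of Step 6. If $j = j(k) \ge j_*$, then also
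\begin{equation} \label{eq:error}
  \|\Net_{p_k} - f\| \le \frac{2}{m(j)} + \rho_j + \Ot(\xi_k).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$, so all formulas derived below are available for earlier times. A superscript $+$ refers to time $k + 1$. Put $h := h_{j^+}$ and $y(x) := z + g(x + v)$. By \eqref{eq:shape} and \eqref{eq:accept}, the shape $g$ satisfies $|g| \le 2M + 2 \le 4M$ on $[-|v|, 1 + |v|]$. Since $\bar g = 0$, it follows that
\begin{equation} \label{eq:y}
  \|y\| = O(1), \qquad |\bar y - z| \le 8M |v|, \qquad |\ip{1}{y'}| \le 8M.
\end{equation}

\emph{One step of the descent.} We have $c = c_2 (-\xi, 1) + (z + \bar f, 0)$ and $z + \bar f = O(1)$. Thus $|c| = |c_2| \sqrt{1 + \xi^2} + O(1)$. Since $c_2 < 0$ and $\xi^8 |D| \le \xi^2$, both $\xi^3 c_1$ and $-\xi^4 c_2$ equal $1 + \frac12 \xi^8 D + O(\xi^3)$. In particular,
\begin{equation} \label{eq:product}
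  -\xi^7 c_1 c_2 = 1 + \xi^8 D + O(\xi^3).
\end{equation}
For the activation function $\sigma_*$, formula \eqref{eq:sigma_star} now gives, uniformly on $[0, 1]$,
\begin{gather*}
  r = y - f^\circ + \Ot(\xi), \qquad \sigma_1 = 1 + \Ot(\xi^4), \qquad \sigma_2 = O(\xi), \\
  c_1 \sigma_1' = \xi \psi' + \Ot(\xi^{3/2}), \qquad c_2 \sigma_2' = y' + \Ot(\xi^2).
\end{gather*}
If $k$ is not a measuring time, then $\sigma_1' = 0$ exactly. Passing from $\sigma_*$ to $\sigma$ changes the network by $O(|c| \xi^5) = O(\xi)$. Hence \eqref{eq:error} follows from \eqref{eq:shape}, \eqref{eq:accept} and $\|f^\circ - f_q^\circ\| \le \rho_j$.

By Lemma~\ref{lem:jump}(3), the same passage adds $c_1 c_2 F(t) (0, 0, 1, -1) + O(\xi^5)$ to the next iterate. We also have $\xi_{k+1} - \xi_k = O(\xi^{10})$, and the increment of $\xi^{-8} + \xi^{-6}$ is $O(\xi)$. Finally, \eqref{eq:step} implies the identity $|c^+|^2 = |c|^2 - 2 \eta \ip{r}{\Net} + \eta^2 \sum_i \ip{r}{\sigma_i}^2$. Whatever the value of $F(t)$, we obtain $c_2^+ < 0$ and
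\begin{align}
  z^+ &= z - \eta \bar y + \Ot(\xi), \label{eq:z} \\
  S^+ &= S + B(f, y) + \Ot(\xi), \label{eq:S} \\
  D^+ &= D + A(f, y) + \Ot(\xi) = D + O(1). \label{eq:D}
\end{align}
Since $\kappa_{m(j)} \ge 1 / \log k$, inequalities \eqref{eq:shape} and \eqref{eq:accept} show that
\begin{equation} \label{eq:feedback}
  e (D^+ - D) > 0, \qquad 0 < (S - S^+) \sgn \hat S < 2 \qquad \text{if } j \ge j_*.
\end{equation}

\emph{The constant term.} Recall that $|1 - \eta| = 1 - 3\beta$ and $(1 - \beta) \delta_j \le \delta_{j^+}$. Recall also that $1 / \log k \le h \le \beta \delta_j$, so the terms $\Ot(\xi)$ are smaller than $h / 2$. By \eqref{eq:y} and \eqref{eq:z},
\begin{align*}
  |z^+| &\le (1 - 3\beta) C_2 \delta_j + 16 M C_1 \delta_j + h \le C_2 \delta_{j^+}, \\
  |z^+ - \hat z^+| &\le (1 - 3\beta) \delta_j + h \le \delta_{j^+}.
\end{align*}
In particular, $|\hat z^+| \le (C_2 + 1) \delta_{j^+}$.

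\emph{The sum of the thresholds.} Suppose $j < j_*$. Then $g = 0$ and $B = 0$ at this and all earlier times, of which there are at most $j_* + 1$. Therefore $S^+ = \Ot(\xi)$, and
\begin{equation} \label{eq:miss0}
  |S^+ - \hat S^+| \le h / 2 + \Ot(\xi) \le \min \{ C_1 \delta_{j^+}, \tfrac12 \}.
\end{equation}
Suppose $j \ge j_*$. Since $|S - \hat S| = |u + v| < 1$, the numbers $S$ and $\hat S$ have the same sign whenever $|S| \ge 1$. Hence \eqref{eq:feedback} gives $|S^+| \le 3$. By \eqref{eq:accept} and \eqref{eq:y},
\[
  |B(f, y) - B(f_q, \hat y)| \le \delta_j + \nu |z - \hat z| \, |\ip{1}{y'}| \le (1 + 8 M \nu) \delta_j.
\]
As $\delta_j \le \frac32 \delta_{j^+}$, we get
\begin{equation} \label{eq:miss}
  |S^+ - \hat S^+| \le (1 + 8 M \nu) \delta_j + h / 2 + \Ot(\xi) \le C_1 \delta_{j^+} \le \tfrac12.
\end{equation}
In both cases $|S^+| \le 3$ and $|\hat S^+| \le 4$.

\emph{The next station.} If $j^+ > j$, then $k - 1$ was a measuring time. Formula \eqref{eq:u_measure} below, for that time, shows that $j^+ u / (\nu \xi_{k-1})$ is within $\frac12$ of $j^+ \ip{f}{\psi_{j^+}'}$. Thus $q^+$ fits $f$ in all cases. We have now shown that $\ell^+$ is a label, so $F(t)$ is given by \eqref{eq:F}. By Step 5, $1 \le T_1^+ - t_1 = \Ot(1)$.

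If $k$ is a measuring time, the activation function $\sigma_*$ moves $t_1$ by
\[
  \nu \xi \ip{f^\circ - y}{\psi'} + \Ot(\xi^{3/2}) = \nu \xi \ip{f - \hat y}{\psi'} + \Ot(\xi^{3/2}),
\]
because $\ip{1}{\psi'} = 0$. Adding $c_1 c_2 F(t)$ and using \eqref{eq:product}, we find
\begin{equation} \label{eq:u_measure}
  u^+ = \nu \xi \ip{f}{\psi'} + \Ot(\xi^{3/2}).
\end{equation}
At any other time $\sigma_*$ does not move $t_1$, and
\begin{equation} \label{eq:u_sign}
  u^+ = (T_1^+ - t_1) \bigl( \xi^8 D + O(\xi^3) \bigr).
\end{equation}
In either case $u^+ = \Ot(\xi)$, so $|u^+| \le \sqrt{\xi_{k+1}}$. It also follows that $v^+ = S^+ - \hat S^+ - u^+$ obeys the same estimates as $S^+ - \hat S^+$ in \eqref{eq:miss0} and \eqref{eq:miss}.

\emph{The size of the coefficients.} Only the inequality $|D_{k+1}| \le (k + 1)^{2/3}$ is left. Let $l \le k + 1$ be the last time at which $|D_l| \le \frac12 l^{2/3}$. We may assume $l \le k$. Then $l \ge k_0 + j_* + 2$, since $D_{k_0}$ and the increments \eqref{eq:D} are $O(1)$ and $k_0$ is large.

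Let $l < s \le k$. By \eqref{eq:D}, the number $D_{s-2}$ has the sign of $D_s$, and $|D_{s-2}| \ge \frac14 \xi_{s-2}^{-6}$. Suppose that $s - 2$ is not a measuring time. Then \eqref{eq:u_sign} shows that $u$ has this same sign at time $s - 1$. Hence the label at time $s$ has $e = -\sgn D_s$, and $|D_{s+1}| < |D_s|$ by \eqref{eq:D} and \eqref{eq:feedback}. There are at most $j(k) \le \log k$ other values of $s$. Therefore
\[
  |D_{k+1}| \le \tfrac12 k^{2/3} + O(\log k) \le (k + 1)^{2/3}. \qedhere
\]
\end{proof}

\section{Main results} \label{sec:main}

We first state the result for admissible sets, in the coordinates of Section~\ref{sec:construction}.

\begin{theorem} \label{thm:1}
Let $K_1, K_2, \ldots$ be admissible sets, and let $\sigma$ and $U_1, U_2, \ldots$ be the sigmoidal function and the cubes constructed in Section~\ref{sec:construction}. Then, for every $n$ and every $f \in K_n$, the network learns $f$ from all initial points of $U_n$ outside a set of measure at most $2^{-n} |U_n|$.
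\end{theorem}

\begin{proof}
Remove from $U_n$ the sets in \eqref{eq:failure} for all $k \ge k_0$. Their total measure is at most $2^{1 - k_0} |U_n| \le 2^{-n} |U_n|$. Take any remaining initial point. By induction and Lemma~\ref{lem:regular}, the iterates are regular and avoid the sets $Y_k$ until they reach a terminal station, if they ever do.

If $f$ is not constant, then by Step 3 no terminal label has a record that fits $f$. Thus \eqref{eq:error} holds for all large $k$, and its right-hand side tends to zero.

If $f$ is constant, the station reached at time $k_0 + j_* + 1$ is terminal. On its two intervals $\sigma$ equals the constants $1$ and $\xi$. By \eqref{eq:step}, the thresholds never move again, and each step multiplies the constant function $r$ by $1 - \eta (1 + \xi^2) \in (-1, 1)$.
\end{proof}

Admissible sets are plentiful, and this yields the result announced in the introduction.

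\begin{theorem} \label{thm:2}
Let $0 < \eta < 2$ and $\lambda > 0$, and let $\mu$ be any Borel probability measure on $C[a, b]$. There are a $\lambda$-increasing sigmoidal function $\sigma \in C^\infty(\R)$ and boxes $U_1, U_2, \ldots \subset \R^4$ with the following property. Let $P_n(f)$ be the probability that the iterates \eqref{eq:GD}, started at a uniformly distributed point of $U_n$, satisfy
\[
  \max_{x \in [a, b]} |\Net_{p_k}(x) - f(x)| \to 0 \quad \text{as } k \to \infty.
\]
Then $P_n(f) \ge 1 - 2^{-n}$ for all sufficiently large $n$, both for every $f$ that satisfies a H\"older condition with an exponent greater than $1/2$ and for $\mu$-almost every $f \in C[a, b]$.
\end{theorem}

\begin{proof}
We work on $[0, 1]$, as in Section~\ref{sec:construction}. Let $H_n$ be the set of all $f$ with
\[
  \|f\| \le n, \qquad |f(x) - f(x')| \le n |x - x'|^{\alpha_n}, \qquad \alpha_n := \frac12 + \frac{1}{2n}.
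\]
These sets are compact and increasing, and their union contains all the H\"older functions in question. Shifting the variable by $\pi / (l \omega)$ shows that the integral in \eqref{eq:admissible} is $O(\omega^{-\alpha_n})$ uniformly on $H_n$. So \eqref{eq:admissible} holds for $H_n$ along any sequence of frequencies.

To deal with $\mu$, put
\[
  \Psi_f(\omega) := \frac{1}{1 + \|f\|^2} \sum_{m \ge 0, \ l \ge 1} e^{-3m - l} \left| \int_0^1 f(x) e^{mx + \mathrm{i} l \omega x} \, dx \right|^2.
\]
By Plancherel's theorem, $\int_0^\infty \Psi_f(\omega) \, d\omega$ is bounded independently of $f$. Hence $\Psi(\omega) := \int \Psi_f(\omega) \, d\mu(f)$ is integrable on $(0, \infty)$. Since $1 / \omega$ is not integrable at infinity, there are $\omega_s \to \infty$ with $\sum_s \omega_s \Psi(\omega_s) < \infty$. It follows that $\omega_s \Psi_f(\omega_s) \to 0$ for $\mu$-almost every $f$. By Egorov's theorem and the inner regularity of $\mu$, there are increasing compact sets $E_n$ with $\mu(E_n) \to 1$, on each of which this convergence is uniform. Each $E_n$ satisfies \eqref{eq:admissible} along $(\omega_s)$.

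Now set
\[
  K_n := \{ f \in H_n \cup E_n \colon f^\circ = 0 \text{ or } \|f^\circ\| \ge 1 / (2n) \}.
\]
These sets contain the function $f(x) = x$, are admissible, and increase to $\bigcup_n (H_n \cup E_n)$. It remains to apply Theorem~\ref{thm:1} and return to the original coordinates.
\end{proof}

\begin{remark}
Several ideas in the construction have earlier sources. Storing approximants along the graph of $\sigma$ goes back to \cite{MP99}, and the use of one neuron for the shape and one for a constant comes from \cite{GI18}. Making gradient descent execute a program of linear measurements is the theme of \cite{AS20, AKMSS21}. A hierarchy of finer and finer decisions, with a small loss of measure at each, is used in \cite{Y24}. Lemma~\ref{lem:jump} is in the spirit of Alberti's Lusin type theorem for gradients \cite{A91}, and its proof exploits the quadratic effect of small rapid oscillations, as in the work of Nash \cite{N54}. The use of analyticity to show that a gradient descent map is nonsingular is also known; see \cite{CG25}.
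\end{remark}

\begin{remark}
Theorem~\ref{thm:2} shows what is possible in principle and does not give a practical method. The gradients are assumed exact, the convergence is very slow, and $\sigma$ depends on $\eta$ and $\mu$. The boxes do not depend on the target, but they are specially placed. We do not know whether the probability can be made equal to $1$, whether one $\sigma$ can serve all continuous functions, or whether $\sigma$ can be taken monotone.
\end{remark}

\section{Analysis of the one-neuron case} \label{sec:one}

Can one of the two neurons be dropped? For approximation alone it can. If small nonzero multiples of all polynomials with rational coefficients are placed along the left tail of a smooth sigmoidal function, then the functions
\begin{equation} \label{eq:one}
  c \, \sigma(x - \theta)
\end{equation}
are dense in $C[a, b]$. For training the answer is negative. The jumps in Lemma~\ref{lem:jump} come from the interaction of two neurons. A single neuron that is close to a smooth target can only make short steps, and this forces the target to resemble its own translates.

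\begin{theorem} \label{thm:one}
Let $\sigma \in C^1(\R)$ and $\eta > 0$ be arbitrary, and apply the gradient descent \eqref{eq:GD} to the parameters $(c, \theta)$ of the network \eqref{eq:one}. Suppose that, from some initial point, the network learns an absolutely continuous function $f$. Then on $[a, b]$ either $f$ is itself of the form \eqref{eq:one}, or $f(x) = C e^{\gamma x}$ for some $C, \gamma \in \R$. In particular, almost every quadratic polynomial cannot be learned from any initial point.
\end{theorem}

\begin{proof}
We pass to $[0, 1]$ and may assume $f \not\equiv 0$. Write the $k$-th network as $\Net_k(x) = c_k \sigma(x + t_k)$, and put $r_k := \Net_k - f$. Since $\|r_k\| \to 0$ and $f'$ is integrable,
\begin{equation} \label{eq:short}
  t_{k+1} - t_k = -\nu \ip{r_k}{r_k' + f'} = -\frac{\nu}{2} \bigl( r_k(1)^2 - r_k(0)^2 \bigr) - \nu \int_0^1 r_k f' \, dx \to 0.
\end{equation}

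Suppose first that a subsequence of $(t_k)$ converges to a number $t$. If $\sigma$ vanished on $[t, t + 1]$, then at each point of $(0, 1)$ the networks would eventually vanish along this subsequence, and $f$ would be zero. So $\sigma(x_0 + t) \ne 0$ for some $x_0 \in [0, 1]$. Then $c_k = \Net_k(x_0) / \sigma(x_0 + t_k)$ converges along the subsequence to some $c$, and $f(x) = c \, \sigma(x + t)$.

Suppose now that $|t_k| \to \infty$, and fix $0 < h < 1$. By \eqref{eq:short}, there is a sequence of pairs of indices $k, l \to \infty$ with $t_l - t_k \to h$. For each $x \in [0, 1 - h)$ we eventually have
\[
  c_k \Net_l(x) = c_l \Net_k(x + t_l - t_k),
\]
with both arguments in $[0, 1]$. Divide by the length of the nonzero vector $(c_k, c_l)$ and pass to the limit along a subsequence. We find that $f(x)$ and $f(x + h)$ are linearly dependent on $[0, 1 - h]$. Choose a point $x_0 \in (0, 1)$ at which $f$ is differentiable and nonzero. For all small $h > 0$ we get
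\[
  f(x + h) = \frac{f(x_0 + h)}{f(x_0)} f(x), \qquad 0 \le x \le 1 - h.
\]
Hence $f' = \gamma f$ almost everywhere, where $\gamma := f'(x_0) / f(x_0)$. Thus $f(x) = C e^{\gamma x}$.

Finally, a polynomial of degree two is not an exponential, and it is determined by its values at $0$, $\frac12$ and $1$. For the networks \eqref{eq:one}, these triples of values form the image of a $C^1$ map from $\R^2$ to $\R^3$. This image has measure zero.
\end{proof}

Theorems~\ref{thm:2} and~\ref{thm:one} together show that exactly two hidden neurons are needed for an SLFN with the fixed weight $1$ to learn all smooth functions by gradient descent.

\end{document}
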